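# On Consistency for Prediction Error Methods under Stable Feedback and Weak Excitation

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

It is investigated how much excitation an identification experiment needs when the closed loop is stable. Stability means finite incremental gain from Gaussian noise to the inputs and outputs. The regulator may be nonlinear and time varying. Under general feedback, strong consistency of least squares is guaranteed only if the smallest eigenvalue of the information matrix outgrows the logarithm of the largest. For stable loops it is shown that log can be replaced by log log log, and that this order is sharp. For compact sets of vector difference equations or state space models the sharp order is log log. Convergence in probability requires no rate at all.

TABLE OF CONTENTS.

1. Introduction
2. Systems, Models and Identification Criteria
3. Consistency for Compact Model Sets
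4. Consistency for the Least Squares Method
5. Examples
6. Conclusions
7. References

Appendix. Proofs of the Theorems

## 1. INTRODUCTION.

A plant that is identified during normal operation is usually run by a regulator which keeps it stable and disturbs it little. Some parameter combinations are then only faintly excited. One would like to know how faint the excitation may be before the estimates cease to be consistent.

Ljung (1974) gave two answers. Let $\Delta_N(\theta)$ be the sum of squared differences, up to time $N$, between the predictions of the model $\theta$ and those of the true system. If the model set is finite, every model with $\Delta_N(\theta)\to\infty$ is eventually rejected, whatever the feedback (his Theorem 4.1). If the model set is compact and the closed loop forgets its past, a model is rejected when $E\Delta_N(\theta)$ grows like $N$ (his Theorems 6.1 and 6.2). He suspected that only technical obstacles confine the first conclusion to finite sets. Together the two results suggest a question: *if the loop is stable, as in the second, how much of the first is true for a continuum of models?*

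Later work on weak excitation has mainly treated either no feedback or arbitrary feedback. Let $\lambda_N$ and $r_N$ be the smallest eigenvalue and the trace of the information matrix of a linear regression. For deterministic regressors, Lai-Robbins-Wei (1979) showed that $\lambda_N\to\infty$ makes least squares consistent with probability one (w.p.1). Anderson-Taylor (1979) allowed feedback when $r_N/\lambda_N$ is bounded. Lai-Wei (1982) weakened this to

$$\lambda_N/\log r_N\to\infty, \tag{1.1}$$

and showed by an example that (1.1) cannot be relaxed for general feedback. (The assertion in Jacob (2010, Remark 3.1) that $\lambda_N\to\infty$ always suffices is at variance with that example.)

Sternby (1977) and Rootzén-Sternby (1984) dispense with the logarithm, but only outside an unspecified null set of systems. Christopeit-Massmann (2019) treat particular models with asymptotically collinear regressors. The martingale bounds of Abbasi-Yadkori-Pál-Szepesvári (2011), Whitehouse-Wu-Ramdas (2023) and Janz (2026) contain the logarithm of a determinant or of a condition number. Under weak excitation they lead back to (1.1).

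In this report the question is answered for loops with finite incremental gain and Gaussian noise. For signals of bounded average power, the excitation that guarantees convergence w.p.1 is as follows.

| Closed loop | Method | Excitation | Source |
|---|---|---|---|
| arbitrary | least squares | $\gg\log N$ | Lai-Wei (1982) |
| finite incremental gain | compact model set | $\gg\log\log N$ | Theorem 3.1 |
| finite incremental gain | least squares | $\gg\log\log\log N$ | Theorem 4.1 |
| finite gain, linear in the noise | least squares | $\to\infty$ | Theorem 4.2 |

The third line is the main result. Neither in the second nor in the third line can "$\gg$" be replaced by a large constant factor.

Chapter 2 describes the systems and models. Compact model sets are treated in Chapter 3 and least squares in Chapter 4. Chapter 5 shows that the results are sharp, and that Ljung's own definition of stability would not be enough.

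## 2. SYSTEMS, MODELS AND IDENTIFICATION CRITERIA.

### 2.1. System Description.

The system $\mathcal S$ is

$$y(t)=\hat y(t|\mathcal S)+e(t),\qquad e(t)=\Sigma\xi(t),\qquad t\ge1. \tag{2.1}$$

The prediction $\hat y(t|\mathcal S)$ is a function of earlier inputs and outputs, the $\xi(t)$ are independent standard Gaussian vectors, and $\Sigma\neq0$. The system starts from rest: $y(t)=0$ for $t\le0$ and $u(t)=0$ for $t<0$.

The input $u(t)$ is a function of $t$ and $\xi(1),\dots,\xi(t)$. This covers nonlinear and time varying output feedback and deterministic reference signals. Since $\Sigma$ need not be square, it also covers Gaussian noise in the regulator.

**Definition 2.1.** The closed loop has *finite incremental gain* $\gamma$ if, for all $N$ and any two noise sequences $\xi,\xi'$, the corresponding signals satisfy

$$\sum_{t=1}^N\big(|y(t)-y'(t)|^2+|u(t)-u'(t)|^2\big)\le\gamma^2\sum_{t=1}^N|\xi(t)-\xi'(t)|^2 .$$

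This is the notion of Zames (1966). It holds whenever the loop forgets uniformly, in the sense that for some $\mu<1$

$$|y(t)-y'(t)|+|u(t)-u'(t)|\le C\sum_{k=0}^{t-1}\mu^k|\xi(t-k)-\xi'(t-k)|. \tag{2.2}$$

Uniformly exponentially stable linear loops and contractive nonlinear loops are examples. Neither stationarity nor bounded reference signals are assumed.

### 2.2. Models.

The parameter $\theta$ ranges over a compact set $D_{\mathcal M}$, which contains a value $\theta^0$ describing $\mathcal S$. The models are those of Ljung (1974, Chapter 6). They are either vector difference equations of bounded order,

$$A_\theta(q^{-1})y(t)=B_\theta(q^{-1})u(t)+C_\theta(q^{-1})e(t),$$

with $A_\theta(0)=C_\theta(0)=I$, $B_\theta(0)=0$ and $C_\theta$ stable, or state space models in innovations form with $A_\theta-K_\theta C_\theta$ stable. Here $q^{-1}$ is the backward shift. The matrix elements are continuous in $\theta$, and the predictors $\hat y(t|\theta)$ are started at zero.

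In both cases the predictor is a rational filter, with scalar denominator $\det C_\theta(z)$ or $\det[I-z(A_\theta-K_\theta C_\theta)]$. Let $p_\theta$ be the product of the denominators for $\theta$ and $\theta^0$. It has no zeros in $|z|\le1$, and

$$p_\theta(q^{-1})\,[\hat y(t|\theta)-\hat y(t|\mathcal S)]=\beta(\theta)^T\varphi(t). \tag{2.3}$$

The matrix $\beta(\theta)$ is continuous. The vector $\varphi(t)\in\mathbb R^d$ consists of $y(t-k)$ and $u(t-k)$ for $k=1,\dots,n$, with $n$ fixed. Put

$$R_N=\sum_{t=1}^N\varphi(t)\varphi(t)^T,\qquad \lambda_N=\lambda_{\min}(R_N),\qquad r_N=\operatorname{tr}R_N .$$

### 2.3. Identification Criteria.

The estimate $\theta(N)$ is a measurable minimizer of

$$V_N(\theta)=\sum_{t=1}^N|y(t)-\hat y(t|\theta)|^2 .$$

The excitation is measured by

$$\Delta_N(\theta)=\sum_{t=1}^N|\hat y(t|\theta)-\hat y(t|\mathcal S)|^2 .$$

The limit set in Ljung's theorem for finite model sets, and its deterministic counterpart, are

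$$\tilde D_I^{(1)}=\{\theta\in D_{\mathcal M}:\Delta_\infty(\theta)<\infty\},\qquad D_I^{(1)}=\{\theta\in D_{\mathcal M}:E\Delta_\infty(\theta)<\infty\}.$$

For iterated logarithms we write $L(x)=\log(3+x)$, $L_2=L\circ L$ and $L_3=L\circ L\circ L$.

## 3. CONSISTENCY FOR COMPACT MODEL SETS.

In a stable loop, the conclusion for finite model sets remains true in probability. It remains true w.p.1 up to an iterated logarithm.

**Theorem 3.1.** Let the system and the models be as in Chapter 2, and let the closed loop have finite incremental gain $\gamma$.

a) There is a constant $C$, depending only on the model set and $\Sigma$, such that for all $N$ and all $x\ge1$

$$P\big\{\Delta_N(\theta(N))>C[x+\log(1+\gamma)]\big\}\le C\exp(-x).$$

b) $\tilde D_I^{(1)}=D_I^{(1)}$ w.p.1, and the distance from $\theta(N)$ to this set tends to zero in probability.

c) $\Delta_N(\theta(N))=O(L_2(r_N))$ w.p.1. Hence $\theta(N)$ eventually stays outside any set $F$ for which $\inf_F\Delta_N/L_2(r_N)\to\infty$. □

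See Section A.2 for the proof.

*Remark.* Only the gain over the first $N$ steps enters a). At a given time, the price of feedback is thus at most the logarithm of the gain, however large and unevenly distributed the signal energy is.

## 4. CONSISTENCY FOR THE LEAST SQUARES METHOD.

### 4.1. Main Result.

Consider now the models

$$\hat y(t|\theta)=\theta^T\varphi(t), \tag{4.1}$$

where the matrix $\theta$ is unrestricted and $\mathcal S$ corresponds to $\theta^0$. The regressor may be the vector in (2.3) or any Lipschitz function of it. The quantities $R_N$, $\lambda_N$ and $r_N$ refer to the regressor that is used. When $R_N$ is invertible,

$$\theta(N)-\theta^0=R_N^{-1}\sum_{t=1}^N\varphi(t)e(t)^T .$$

**Theorem 4.1.** Let the models be given by (4.1), and let the closed loop have finite incremental gain. Then, for almost every realization such that

$$\lambda_N/L_3(r_N)\to\infty, \tag{4.2}$$

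the estimate converges to $\theta^0$, and

$$|\theta(N)-\theta^0|^2=O\!\left(\frac{L_2(\lambda_N)+L_3(r_N)}{\lambda_N}\right). \tag{4.3}$$

□

The proof occupies Sections A.3 and A.4.

The first term in (4.3) is the ordinary law of the iterated logarithm. The second can be understood as follows. In a well excited direction, the normalized noise sum makes rare excursions of height $h\approx\sqrt{\log\log N}$. A regulator can transfer such an excursion to a poorly excited direction by responding to it. With bounded gain, the response is at most proportional to the amount by which the excursion exceeds the level where the regulator starts to act. That level must be high, since otherwise the responses would themselves supply excitation. The largest overshoots are then of order $(\log h)/h$, and the product of excursion and response is of order $\log h$. Example 5.1 makes this precise.

### 4.2. Linear Regulators.

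The mechanism just described uses a threshold. It is absent in a linear loop driven by noise.

**Theorem 4.2.** In the setting of Theorem 4.1, suppose that $\varphi(t)$ is a linear function of $\xi(1),\dots,\xi(t-1)$, with no constant term. Then $\theta(N)\to\theta^0$ for almost every realization such that $\lambda_N\to\infty$. □

See Section A.5 for the proof.

As an application, take the system of Ljung (1974, Example 4.1),

$$y(t+1)+ay(t)=bu(t)+e(t+1),\qquad u(t)=f(t)y(t),$$

with deterministic gains $f(t)\to f$ and $|bf-a|<1$. The variance of $y(t)$ is bounded away from zero. If $\sum(f(t)-f)^2=\infty$, it follows that $v^T(ER_N)v\to\infty$ for every $v\ne0$. By (A.6) below, $\lambda_N\to\infty$ w.p.1. The condition that Ljung obtained for finitely many candidate values of $(a,b)$ therefore suffices for least squares over the whole plane, however slowly the series diverges.

## 5. EXAMPLES.

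In all three examples the output is scalar, $e(t)$ is $N(0,1)$ and $\theta^0=0$. Thus $y(t)=e(t)$.

**Example 5.1 - The triple logarithm is needed.**

Let $\hat y(t|\theta)=\theta_1+\theta_2x(t)$, where $(1,x(t))$ is the input applied at time $t-1$. Fix any $g>0$. Put

$$I_k=(2^{k-1},2^k],\qquad z_k=|I_k|^{-1/2}\sum_{t\in I_k}y(t).$$

The $z_k$ are independent $N(0,1)$. For $k\ge3$ define $h_k$ by $P(z_k>h_k)=1/k$, and use the regulator

$$x(t)=g\,2^{-k/2}\alpha_k\quad(t\in I_{k+1}),\qquad \alpha_k=\max(z_k-h_k,0),$$

with $x(t)=0$ for $t\le8$. Since the $z_k$ are orthonormal linear forms in the noise, the incremental gain from $e$ to $x$ is at most $g$.

The Gaussian tail formula gives $h_k^2\sim2\log k$ and

$$E\alpha_k^2\sim\frac{2}{kh_k^2}\sim\frac1{k\log k},\qquad E\alpha_k^4=O(E\alpha_k^2),\qquad P(\alpha_k>\epsilon)\le\frac{\exp(-\epsilon h_k)}{k}.$$

By Kolmogorov's strong law and the Borel-Cantelli lemma, $\sum_{j\le k}\alpha_j^2\sim\log\log k$ and $\alpha_k\to0$ w.p.1. Hence

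$$s_N=\sum_1^Nx(t)^2\sim g^2L_3(N),\qquad m_N=N^{-1/2}\sum_1^Nx(t)\to0 .$$

It follows that $r_N\sim N$ and $\lambda_N\sim g^2L_3(N)$. The estimate of $\theta_2$ is

$$\theta_2(N)=\frac{\sum_1^Nx(t)e(t)-m_N\,N^{-1/2}\sum_1^Ne(t)}{s_N-m_N^2}.$$

The first sum is $o(s_N)$ by the strong law for martingales.

Take $N=2^{k+1}$. Then $m_N\ge g\alpha_k/\sqrt2$, and $N^{-1/2}\sum_1^Ne(t)=z_k/2+z_k'$, where $z_k'$ is $N(0,3/4)$ and independent of $z_k$. The probabilities

$$P(z_k>h_k,\ z_k'<-h_k/4)\le k^{-1}\exp(-h_k^2/24)$$

are summable. The events $\{h_k\alpha_k>\log\log k\}$ are independent and have probabilities asymptotic to $1/(k\log k)$, so infinitely many of them occur. For all large such $k$, the term subtracted in the numerator is at least $g\log\log k/(4\sqrt2)$. Consequently, w.p.1,

$$\lambda_N/L_3(r_N)\to g^2\qquad\text{and}\qquad\liminf\theta_2(N)\le-\frac1{6g}.$$

As $g$ is arbitrary, no finite limit in (4.2) is sufficient. □

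**Example 5.2 - The double logarithm is needed for compact model sets.**

This happens already in open loop, through the kind of overfitting known from order selection, cf. Hannan-Quinn (1979). Let $D_{\mathcal M}=[-1,1]^2$ and

$$\hat y(t|\theta)=\theta_1u_1(t-1)+\theta_1\theta_2u_2(t-1)+\theta_2u_3(t-1).$$

The inputs are deterministic, and $u_i(t-1)$ vanishes unless $t\equiv i \pmod 3$. The nonzero values of $u_1$ and $u_2$ are 1. The third input satisfies $s_N=\sum_1^Nu_3(t-1)^2\sim gL_2(N)$, with any $g>0$. Then

$$\Delta_N(\theta)\ge(g+o(1))L_2(N)|\theta|^2 .$$

Let $N=3k$ and $\sigma_i=\sum_1^Nu_i(t-1)e(t)$. For large $k$ the best $\theta_1$ is interior, and

$$V_N(0)-\min_{\theta_1}V_N(\theta)=\frac{(\sigma_1+\theta_2\sigma_2)^2}{k(1+\theta_2^2)}+2\theta_2\sigma_3-\theta_2^2s_N .$$

W.p.1, $\sigma_3=o(s_N)$, and the limit points of $(\sigma_1,\sigma_2)/\sqrt{2k\log\log k}$ fill the unit disc, see Finkelstein (1971). Along a suitable subsequence, the right hand side divided by $L_2(N)$ therefore converges uniformly to

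$$\frac{(1+\theta_2)^2}{1+\theta_2^2}-g\theta_2^2 .$$

This function has slope 2 at the origin. Thus, w.p.1, $\theta_2(N)$ does not tend to zero. □

**Example 5.3 - Forgetting with a random constant is not enough.**

Ljung's Definition 5.1 requires that a restart from zero, $k$ steps back, changes the signals by at most $C\mu^k$. Here $C$ may depend on the data up to the restart, but must have bounded fourth moment. This permits rare bursts of high gain.

Let $\hat y(t|\theta)=\theta^T\varphi(t)$ with $\varphi(t)=u(t-1)\in\mathbb R^2$. The experiment runs in stages, with parameters $n=n_1,n_2,\dots$. A stage begins with $2n$ steps in which $\varphi$ alternates between the two unit vectors. Then follow $2^{12n}$ slots $\{t_0,\dots,t_0+n\}$. A slot *fires* if $y(t_0)$ exceeds the level that is exceeded with probability $2^{-12n}$. In that case, with $e_i=y(t_0+i)$,

$$\varphi(t_0+i)=(2^{n+i},x_i)^T,\qquad x_1=0,\qquad x_{i+1}=2(x_i+\operatorname{sgn}e_i),\qquad i=1,\dots,n .$$

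Otherwise $\varphi=0$. The burst imitates the explosive autoregression of Phillips-Magdalinos (2013). Let $n_j$ grow so fast that a deterministic bound on $r_N$ at the end of stage $j-1$ is $o(n_j)$. The opening steps of the stages ensure $\lambda_N\ge c\log N$ for large $N$.

During a burst $|u|\le2\cdot4^n$, so the fourth moments are bounded. A restart changes the input only during the rest of the current slot, and only if that slot has fired. After $k$ steps the change is at most $2\cdot8^n2^{-k}$, on an event of probability $2^{-12n}$. All hypotheses of Ljung's Theorem 6.1 thus hold, with $D_{\mathcal M}=[-1,1]^2$.

With probability at least $1/3$, exactly one slot fires in a given stage. Condition on this, and let $N$ be the end of the stage. Subtract from the second regressor the first one multiplied by $\sum_{l=1}^n2^{-n-l}\operatorname{sgn}e_l$. This does not change the unrestricted estimate of $\theta_2$. In the burst the new regressor is $-\sum_{l=i}^n2^{i-l}\operatorname{sgn}e_l$, which has modulus at most 2. For the new regressors, the entries of $R_N$ and of $S=\sum\varphi(t)e(t)$ satisfy

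$$R_{11}\asymp16^n,\qquad R_{12}=O(4^n),\qquad n\le R_{22}\le5n+o(n),$$

$$S_1=O_P(4^n),\qquad S_2=-\sum_1^n|e_i|+O_P(\sqrt n)=-n\sqrt{2/\pi}+O_P(\sqrt n).$$

Solving the normal equations gives $\theta_1(N)=o_P(1)$, and $-1<\theta_2(N)<-1/7$ with conditional probability tending to one. So the estimate is not even consistent in probability, although $\tilde D_I^{(1)}=\{0\}$ and the excitation is of order at least $\log N$. □

## 6. CONCLUSIONS.

For a loop with finite incremental gain, Ljung's theorem on finite model sets extends in probability to his compact model sets. Convergence w.p.1 costs a double logarithm in general and a triple logarithm for least squares, and both orders are sharp. The full logarithm in (1.1) is therefore due to loops that are arbitrarily sensitive to the noise.

The results have limits. The proof of Theorem 4.1 uses the Gaussian density in an essential way. Definition 2.1 excludes discontinuous regulators, and for an adaptive regulator it has to be verified. The regulator in Example 5.1 has a long memory, so a smaller rate than (4.2) may suffice in the subclass (2.2).

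## 7. REFERENCES.

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved Algorithms for Linear Stochastic Bandits. Advances in Neural Information Processing Systems, Vol. 24, pp. 2312-2320.

Anderson, T.W., and Taylor, J.B. (1979). Strong Consistency of Least Squares Estimates in Dynamic Models. Ann. Statist., Vol. 7, pp. 484-489.

Billingsley, P. (1968). Convergence of Probability Measures. Wiley, New York.

Christopeit, N., and Massmann, M. (2019). Strong Consistency of the Least Squares Estimator in Regression Models with Adaptive Learning. Electron. J. Statist., Vol. 13, pp. 1646-1693.

Finkelstein, H. (1971). The Law of the Iterated Logarithm for Empirical Distributions. Ann. Math. Statist., Vol. 42, pp. 607-615.

Hannan, E.J., and Quinn, B.G. (1979). The Determination of the Order of an Autoregression. J. Roy. Statist. Soc. B, Vol. 41, pp. 190-195.

Jacob, C. (2010). Conditional Least Squares Estimation in Nonstationary Nonlinear Stochastic Regression Models. Ann. Statist., Vol. 38, pp. 566-597.

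Janz, D. (2026). Self-normalised Bennett Inequalities for Hilbert-valued Martingales. arXiv:2608.15874.

Jedra, Y., and Proutiere, A. (2020). Finite-time Identification of Stable Linear Systems: Optimality of the Least-Squares Estimator. arXiv:2003.07937.

Lai, T.L., Robbins, H., and Wei, C.Z. (1979). Strong Consistency of Least Squares Estimates in Multiple Regression II. J. Multivariate Anal., Vol. 9, pp. 343-361.

Lai, T.L., and Wei, C.Z. (1982). Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems. Ann. Statist., Vol. 10, pp. 154-166.

Ledoux, M. (2001). The Concentration of Measure Phenomenon. American Mathematical Society, Providence.

Ljung, L. (1974). On Consistency for Prediction Error Identification Methods. Report 7405, Division of Automatic Control, Lund Institute of Technology.

Phillips, P.C.B., and Magdalinos, T. (2013). Inconsistent VAR Regression with Common Explosive Roots. Econometric Theory, Vol. 29, pp. 808-837.

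Ramer, R. (1974). On Nonlinear Transformations of Gaussian Measures. J. Funct. Anal., Vol. 15, pp. 166-187.

Rootzén, H., and Sternby, J. (1984). Consistency in Least Squares Estimation: A Bayesian Approach. Automatica, Vol. 20, pp. 471-475.

Sternby, J. (1977). On Consistency for the Method of Least Squares Using Martingale Theory. IEEE Trans. AC-22, pp. 346-352.

Whitehouse, J., Wu, Z.S., and Ramdas, A. (2023). Time-Uniform Self-Normalized Concentration for Vector-Valued Processes. arXiv:2310.09100.

Zames, G. (1966). On the Input-Output Stability of Time-Varying Nonlinear Feedback Systems, Part I. IEEE Trans. AC-11, pp. 228-238.

# APPENDIX.

## PROOFS OF THE THEOREMS.

### A.1. Preliminary Lemmas.

Two properties of the regressors are used. The vector $\varphi(t)$ depends only on $\xi(1),\dots,\xi(t-1)$, and

$$\sum_{t\le N}|\varphi(t)-\varphi'(t)|^2\le\gamma^2\sum_{t\le N}|\xi(t)-\xi'(t)|^2 .$$

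From now on $\gamma>0$ denotes this constant, which is a fixed multiple of the gain in Definition 2.1.

Let $\varepsilon(t)$ be one fixed component of $\xi(t)$, and put

$$S_N^k=\sum_{t=1}^N\varphi(t-k)\varepsilon(t),\qquad S_N=S_N^0,\qquad \bar R_N=ER_N,\qquad\bar r_N=Er_N,$$

with $\varphi(t)=0$ for $t\le0$. We write $|v|_A^2=v^TAv$. Constants $C$ may change from line to line. In the lemmas they depend only on $d$.

Three known inequalities are needed. Let $F\ge0$ be an $\ell$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the bound $\operatorname{Var}F\le\ell^2$ give

$$P\big\{|F-(EF^2)^{1/2}|>\ell(1+\sqrt{2x})\big\}\le2\exp(-x). \tag{A.1}$$

Let $Q$ be the standard normal tail function. The Gaussian isoperimetric inequality shows that $P(F\ge1)=Q(h)$ implies $P(F\ge2)\le Q(h+1/\ell)$. See Ledoux (2001) for these facts. Since $Q(h+s)\le\exp(-s^2/2)Q(h)$ for $h,s\ge0$,

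$$P(F\ge2)\le\exp\!\big(-1/(2\ell^2)\big)P(F\ge1)\qquad\text{if }P(F\ge1)\le\tfrac12 . \tag{A.2}$$

Finally, let $\psi(t)\in\mathbb R^d$ depend only on the past, let $J_N=\sum_1^N\psi(t)\psi(t)^T$, and let $\Pi>0$ be a deterministic matrix. By Abbasi-Yadkori-Pál-Szepesvári (2011, Theorem 1), with probability at least $1-\exp(-x)$,

$$\Big|\sum_1^N\psi(t)\varepsilon(t)\Big|^2_{(\Pi+J_N)^{-1}}\le\log\det(I+\Pi^{-1}J_N)+2x\qquad\text{for all }N. \tag{A.3}$$

The next two lemmas combine concentration of $R_N$ with (A.3). Jedra-Proutiere (2020) use the same plan for stable, time invariant linear systems.

**Lemma A.1.** Let $x\ge1$ and $\kappa=1+400\gamma^2x$. For each $N$, with probability at least $1-C\exp(-x)$,

$$\tfrac14(\bar R_N+\kappa I)\le R_N+\kappa I\le4(\bar R_N+\kappa I). \tag{A.4}$$

*Proof.* Let $v$ lie on the unit sphere of the norm $|\cdot|_{\bar R_N+\kappa I}$. Then $F(v)=|v|_{R_N+\kappa I}$ has $EF(v)^2=1$ and is $\gamma/\sqrt\kappa$-Lipschitz in $\xi$. By (A.1), $|F(v)-1|\le1/8$ except with probability $2\exp(-x)$. Apply this on a $1/4$-net of the sphere with at most $9^d$ points. Since $F$ is a norm, $\max F\le9/8+\frac14\max F$ on the sphere. Hence $\max F\le3/2$ and $\min F\ge7/8-3/8=1/2$. □

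We record two further consequences of concentration. First, if $\bar r_N\to\infty$, then w.p.1

$$\bar r_N\le16\,r_N\quad\text{for all large }N. \tag{A.5}$$

Indeed, let $N_k$ be the first $N$ with $\bar r_N\ge4^k$. By (A.1) and the Borel-Cantelli lemma, $\sqrt{r_{N_k}}\ge2^{k-1}$ for large $k$, and $r_N$ is increasing.

Second, (A.4) holds for infinitely many $N$ with probability at least $1-C\exp(-x)$. As $x$ is arbitrary, w.p.1

$$\{v:\sup_Nv^TR_Nv<\infty\}=\{v:\sup_Nv^T\bar R_Nv<\infty\}. \tag{A.6}$$

For $0<\rho\le\log2$, a *$\rho$-block* is a level set of the increasing function $N\mapsto\lfloor\rho^{-1}\log\det(I+\bar R_N)\rfloor$. Let $M\le M'$ lie in one block, and let $\mu_i\geq0$ be the eigenvalues of $(I+\bar R_M)^{-1}(\bar R_{M'}-\bar R_M)$. Then $1+\sum\mu_i\le\prod(1+\mu_i)\le\exp\rho$, so

$$I+\bar R_{M'}\le2(I+\bar R_M),\qquad \operatorname{tr}\,(I+\bar R_M)^{-1}(\bar R_{M'}-\bar R_M)\le2\rho . \tag{A.7}$$

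**Lemma A.2.** Let $M\le M'$ lie in one block, and let $x,\kappa$ be as in Lemma A.1. With probability at least $1-C\exp(-x)$, for all $N\in[M,M']$ and all $k\ge0$,

$$\frac{I+\bar R_N}{8\kappa}\le I+R_N\le8\kappa(I+\bar R_N),\qquad |S_N^k|^2_{(I+R_N)^{-1}}\le C[x+k+\log(1+\gamma)].$$

*Proof.* Put $\Pi=(\bar R_M+\kappa I)/(4\kappa)$. Lemma A.1 at $M$ and $M'$, together with (A.7), gives

$$\Pi\le I+R_N\le32\kappa\Pi\qquad(M\le N\le M').$$

This and (A.7) imply the first assertion. Apply (A.3) to $\psi(t)=\varphi(t-k)$, with $x+k$ in place of $x$, for every $k$. Here $J_N\le R_N$, so $\Pi+J_N\le2(I+R_N)$. The squared norm is thus at most $2d\log(1+32\kappa)+4(x+k)$. □

### A.2. Proof of Theorem 3.1.

Write $1/p_\theta(z)=\sum_kg_k(\theta)z^k$. By compactness, $|g_k(\theta)|\le C\mu^k$ for some $\mu<1$. The filters $p_\theta$ and $1/p_\theta$ are causal and uniformly bounded, so (2.3) gives

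$$C^{-1}\Delta_N(\theta)\le\operatorname{tr}\beta(\theta)^TR_N\beta(\theta)\le C\Delta_N(\theta). \tag{A.8}$$

Let $\theta=\theta(N)$, and let $b_i$ be column $i$ of $\beta(\theta)\Sigma$. Let $S_N^{k,i}$ be $S_N^k$ formed with component $i$ of $\xi(t)$. The inequality $V_N(\theta)\le V_N(\theta^0)$ reads

$$\Delta_N(\theta)\le2\sum_{t=1}^Ne(t)^T[\hat y(t|\theta)-\hat y(t|\mathcal S)]=2\sum_{k,i}g_k(\theta)\,b_i^TS_N^{k,i}.$$

By (A.8), $|b_i|^2_{I+R_N}\le C(1+\Delta_N(\theta))$. On the events of Lemma A.2, the right hand side is therefore at most

$$C(1+\Delta_N(\theta))^{1/2}[x+\log(1+\gamma)]^{1/2}.$$

Hence, with probability at least $1-C\exp(-x)$,

$$\Delta_N(\theta(N))\le C[x+\log(1+\gamma)]\qquad\text{for all }N\in[M,M'].$$

Taking $M=M'$ proves a).

For c), note that $\bar r_N\to\infty$, since $\varphi(t)$ contains $y(t-1)$. Take $\rho=\log2$, and use $x=2\log(j+2)$ on the block of level $j$. There $j\le C\log(1+\bar r_N)$. The Borel-Cantelli lemma and (A.5) give c).

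The two sets in b) agree by (A.6) and (A.8). Let $F$ be the compact set of points in $D_{\mathcal M}$ at distance at least $\epsilon$ from $D_I^{(1)}$. W.p.1 the continuous functions $\Delta_N$ increase to infinity at every point of $F$. By Dini's theorem $\min_F\Delta_N\to\infty$. By a), $\Delta_N(\theta(N))$ is bounded in probability. Thus $P(\theta(N)\in F)\to0$. □

### A.3. A Maximal Inequality.

Theorem 4.1 rests on the following lemma. A union bound over the blocks would cost a factor $\exp(CZ^2)$. The lemma replaces that factor by a power of $Z$.

**Lemma A.3.** Let $Z\ge2$, $1\le x\le Z$ and $\gamma x\le1/12$. Let $T$ be an integer with $L_2(\bar r_T)\le Z^2$. Then

$$P\Big\{\max_{N\le T}|(I+R_N)^{-1}S_N|>Cx\Big\}\le Z^C\exp(-x^2/2).$$

*Proof.* For each $N$ the error will be bounded by a change of variables in the noise space. At any given noise point, these changes of variables fall into only $Z^C$ groups that are appreciably different.

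Add an independent standard Gaussian vector $\xi(0)\in\mathbb R^d$, and let $\xi=(\xi(0),\dots,\xi(T))$, with the coordinates in time order. Let $\Phi_N$ be the matrix with $d$ columns and one row for each coordinate of $\xi$, defined as follows. The rows of $\xi(0)$ form the identity. The row of $\varepsilon(t)$ is $\varphi(t)^T$ for $1\le t\le N$. All other rows are zero. Put

$$W_N=\Phi_N^T\Phi_N=I+R_N,\qquad\bar W_N=EW_N,\qquad U_N=\Phi_N^T\xi=\xi(0)+S_N,\qquad\delta_N=W_N^{-1}U_N .$$

Since $P(|\xi(0)|>Cx)\le2\exp(-x^2/2)$, it suffices to bound $\delta_N$.

Divide $[0,T]$ into $\rho$-blocks with $\rho=Z^{-8}$, and let $\mathcal G$ be the set of their first points. Then

$$|\mathcal G|\le1+dZ^8\log(1+\bar r_T)\le\exp(CZ^2).$$

*Step 1. Crude bounds.* Apply Lemma A.2 to every block, with a large multiple of $Z^2$ in place of $x$. In the same way, apply (A.3) to the sum over $(M,N]$ for every pair $M<N$ in $\mathcal G$, with $\Pi=Z^{-4}\bar W_N$. Include also the bound $|\xi(0)|\le CZ$. This gives an event $\mathcal E$, of probability at least $1-\exp(-Z^2)$, on which

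$$\bar W_N\le CZ^2W_N,\qquad W_N\le CZ^2\bar W_N,\qquad|U_N|_{W_N^{-1}}\le CZ\qquad(N\le T), \tag{A.9}$$

and, for all $v$ and all $M<N$ in $\mathcal G$,

$$|v^T(U_N-U_M)|\le CZ\big(|v|_{W_N-W_M}+Z^{-2}|v|_{\bar W_N}\big). \tag{A.10}$$

For (A.10) we used that, by (A.9), the determinant in (A.3) is at most $(1+CZ^6)^d$.

For a fixed unit vector $a$ define

$$v_N=W_N^{-1}a,\qquad w_N=\Phi_Nv_N,\qquad c_N=|w_N|^2=a^TW_N^{-1}a\le1,\qquad f_N=w_N^T\xi=a^T\delta_N .$$

For $M\le N$ we have $\Phi_M^T\Phi_N=W_M$, and so $w_M^Tw_N=c_N$. Thus, at every point $\xi$,

$$c_M-c_N=|w_N-w_M|^2=|v_N-v_M|^2_{W_M}+|v_N|^2_{W_N-W_M}. \tag{A.11}$$

Now $f_N-f_M=(v_N-v_M)^TU_M+v_N^T(U_N-U_M)$, and $|v_N|_{\bar W_N}\le CZ$ on $\mathcal E$. By (A.9)-(A.11),

$$|f_N-f_M|\le CZ|c_N-c_M|^{1/2}+C\qquad\text{on }\mathcal E,\ \ M,N\in\mathcal G. \tag{A.12}$$

*Step 2. A change of variables.* The Lipschitz function $\Phi_N$ is differentiable at almost every $\xi$. Drop the index $N$, and let a dot denote the derivative in the direction $h$. Then $\|\dot\Phi\|\le\gamma|h|$, and $\dot w=Ah+Bh$, where

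$$Ah=\dot\Phi v,\qquad Bh=-\Phi W^{-1}(\dot\Phi^Tw+\Phi^T\dot\Phi v).$$

The quantities $|v|$, $|w|$, $\|\Phi W^{-1}\|$ and $\|\Phi W^{-1}\Phi^T\|$ are all at most 1. Hence $\|A\|\le\gamma$ and $\|B\|\le2\gamma$, and the locally Lipschitz function $w_N$ is $3\gamma$-Lipschitz. As $3\gamma x\le1/4$, the map

$$\Psi_N(\xi)=\xi-xw_N(\xi)$$

is a bi-Lipschitz bijection.

By causality $A$ is strictly lower triangular, so $\det(I-xA)=1$. The matrix $x(I-xA)^{-1}B$ has rank at most $d$ and norm at most $2/11$. The Jacobian of $\Psi_N$ therefore satisfies

$$|\det(I-xA-xB)|=|\det(I-x(I-xA)^{-1}B)|\ge2^{-d}.$$

The Gaussian density at $\Psi_N(\xi)$ is $\exp(xf_N-x^2c_N/2)$ times the density at $\xi$. Changing variables, as in the formula of Ramer (1974), gives for every measurable $F\ge0$

$$E[F(\xi)\exp(xf_N)]\le2^d\exp(x^2/2)\,EF(\zeta_N),\qquad\zeta_N=\Psi_N^{-1}(\xi). \tag{A.13}$$

*Step 3. The points $\zeta_N$ form few clusters.* Fix $\xi$. By definition $\zeta_N=\xi+xw_N(\zeta_N)$, so these points form a set of diameter at most $2x\le2Z$.

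Suppose that the points $\zeta_N$ with $N$ in a subset $\mathcal J$ of $\mathcal G$ have diameter at most $r$. Let $\zeta$ be one of them. Then $x|w_N(\zeta_N)-w_N(\zeta)|\le r/4$ for $N\in\mathcal J$. By (A.11) at the point $\zeta$,

$$\Big|\,|\zeta_N-\zeta_M|-x|c_N(\zeta)-c_M(\zeta)|^{1/2}\Big|\le r/2\qquad(M,N\in\mathcal J).$$

The numbers $x^2c_N(\zeta)$ thus lie in an interval of length $(3r/2)^2=36(r/4)^2$. Cut it into 36 equal parts. By the same inequality, this splits $\mathcal J$ into at most 36 sets, each giving points of diameter at most $3r/4$.

Repeat the splitting $C\log Z$ times. Then $\mathcal G$ is divided into at most $Z^C$ classes, and within each class the points $\zeta_N$ differ by at most $Z^{-4}$.

*Step 4. The maximum over $\mathcal G$.* Let $s$ run through the multiples of $Z^{-2}$ in $[0,1]$. Define weights, which are functions of the noise, by

$$\pi_N^s=\frac{\exp(-Z^4|c_N-s|)}{\sum_{M\in\mathcal G}\exp(-Z^4|c_M-s|)},\qquad N\in\mathcal G .$$

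Each $c_N$ is Lipschitz with constant $6\gamma\le1/2$, so $\log\pi_N^s$ is $Z^4$-Lipschitz. Take one class from Step 3, and let $\zeta$ be one of its points. Then $\pi_N^s(\zeta_N)\le3\pi_N^s(\zeta)$ throughout the class. Since the weights at $\zeta$ sum to one, each class contributes at most 3, and

$$\sum_{N\in\mathcal G}\pi_N^s(\zeta_N)\le Z^C\qquad\text{for every }\xi .$$

Apply (A.13) with $F=\pi_N^s$ and sum. The result is

$$EY\le Z^C\exp(x^2/2),\qquad\text{where}\quad Y=\sum_s\sum_{N\in\mathcal G}\pi_N^s\exp(xf_N).$$

Given $M\in\mathcal G$, choose $s$ with $|c_M-s|\le Z^{-2}$. The indices with $|c_N-s|>C_1Z^{-2}$ have total weight at most $|\mathcal G|\exp(-(C_1-1)Z^2)$. This is at most $1/2$ for a suitable constant $C_1$. For the other indices, (A.12) gives $f_N\ge f_M-C$ on $\mathcal E$. Hence

$$Y\ge\tfrac12\exp\big(x(\max_{\mathcal G}f_M-C)\big)\qquad\text{on }\mathcal E .$$

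By Markov's inequality, the part of $\mathcal E$ where $\max_{\mathcal G}f_M\ge x+C$ has probability at most $Z^C\exp(-x^2/2)$. Letting $a$ run through the coordinate vectors and their negatives, we obtain

$$P\big\{\max_{M\in\mathcal G}|\delta_M|>Cx\big\}\le Z^C\exp(-x^2/2). \tag{A.14}$$

*Step 5. The times inside a block.* For a block $[M,M']$ put

$$H=(Z^6I+\bar W_M)^{-1/2},\qquad G=Z^6H^2,\qquad\Gamma=H(\bar W_{M'}-\bar W_M)H .$$

Every vector can be written $v=Gv+Hv'$, where $v'=H\bar W_Mv$ satisfies $|v'|\le|v|_{\bar W_M}$. For $F=G$ and $F=H$ let

$$X_F^2=\sum_{M<t\le M'}|F\varphi(t)|^2,\qquad X_F^*=\max_{M\le N\le M'}|F(S_N-S_M)| .$$

For $N$ in the block and any unit vector $a$,

$$a^T(\delta_N-\delta_M)=v_N^T(S_N-S_M)-v_N^T(W_N-W_M)\delta_M .$$

The last term has modulus at most $|\delta_M|_{W_N-W_M}$, because $|v_N|_{W_N}\le1$. By (A.9), $|v_N|_{\bar W_M}\le CZ$ and $|\delta_M|_{\bar W_M}\le CZ^2$ on $\mathcal E$. Splitting $v_N$ and $\delta_M$ as above gives, on $\mathcal E$,

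$$|\delta_N-\delta_M|\le X_G^*+X_G|\delta_M|+CZX_H^*+CZ^2X_H . \tag{A.15}$$

Consider first the terms with $H$. By (A.7), $EX_H^2=\operatorname{tr}\Gamma\le2Z^{-8}$, and $X_H$ is $Z^{-3}$-Lipschitz. Use (A.1), and then (A.3) with $\psi=H\varphi$ and $\Pi=Z^{-4}I$, both with a large multiple of $Z^2$ in place of $x$. Except with probability $\exp(-Z^2)$, all blocks then satisfy $X_H\le CZ^{-2}$ and $X_H^*\le CZ^{-1}$. The last two terms of (A.15) are then bounded by a constant.

For the terms with $G$, note that

$$EX_G^2=Z^{12}\operatorname{tr}H\Gamma H\le Z^6\operatorname{tr}\Gamma\le\tfrac12 .$$

Since $\Gamma\le I$,

$$(Z^6I+\bar W_M)^{-1}-(Z^6I+\bar W_{M'})^{-1}=H[I-(I+\Gamma)^{-1}]H\ge\tfrac12H\Gamma H .$$

The traces of the left hand sides have sum at most $dZ^{-6}$ over all blocks. Therefore

$$\sum_{\text{blocks}}EX_G^2\le2dZ^6 . \tag{A.16}$$

The variable $X_G$ is $\gamma$-Lipschitz, and $P(X_G\ge1)\le EX_G^2\le1/2$. By (A.2),

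$$P(X_G\ge2)\le\exp(-x^2/2)\,EX_G^2 . \tag{A.17}$$

Let $m_N$ be one coordinate of $G(S_N-S_M)$, and let $\sigma_N^2\le X_G^2$ be its sum of conditional variances. Then $\cosh(xm_N)\exp(-x^2\sigma_N^2/2)$ is a martingale with mean one. Let $\tau$ be the first time in the block with $|m_N|\ge3x$, or $M'$ if there is none. Then

$$E\big[(\cosh(xm_\tau)-1)\exp(-x^2\sigma_\tau^2/2)\big]=1-E\exp(-x^2\sigma_\tau^2/2)\le\tfrac12x^2EX_G^2 .$$

If $|m_\tau|\ge3x$ and $X_G<2$, the integrand on the left is at least $\frac14\exp(x^2)$. Hence

$$P\big(X_G^*\ge3\sqrt d\,x,\ X_G<2\big)\le2d\,x^2\exp(-x^2)\,EX_G^2 . \tag{A.18}$$

Sum (A.17) and (A.18) over the blocks, using (A.16). Except with probability $Z^C\exp(-x^2/2)$, (A.15) now gives $|\delta_N|\le3|\delta_M|+Cx$ in every block. Together with (A.14) this proves the lemma. □

### A.4. Proof of Theorem 4.1.

It suffices to bound $R_N^{-1}S_N$ for each component $\varepsilon(t)$ of $\xi(t)$. We may assume $\bar r_N\to\infty$, since otherwise (4.2) has probability zero.

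Let $C_0$ be the exponent in Lemma A.3. For integers $i,j\ge1$ put

$$Z=i\,2^j,\qquad x^2=2(C_0+2)\log Z,$$

and let $T_j$ be the last $N$ with $L_2(\bar r_N)\le4^j$. Call $(i,j)$ *admissible* if $x\le Z$ and $12\gamma x\le2^{i/2}$.

For an admissible pair, Lemma A.3 applies to the regressors $2^{-i/2}\varphi(t)$, which have gain $2^{-i/2}\gamma$. Except with probability $Z^{-2}$, it gives

$$|(2^iI+R_N)^{-1}S_N|\le Cx\,2^{-i/2}\qquad\text{for all }N\le T_j . \tag{A.19}$$

The numbers $Z^{-2}=i^{-2}4^{-j}$ are summable. So w.p.1, (A.19) holds for all but finitely many admissible pairs.

Take such a realization, for which also (4.2) and (A.5) hold. Given a large $N$, choose $i$ with $2^i\le\lambda_N<2^{i+1}$, and the least $j$ with $N\le T_j$. Then $i\to\infty$ as $N\to\infty$, and

$$x^2=O\big(L_2(\lambda_N)+L_3(r_N)\big)=o(\lambda_N).$$

For large $N$ the pair is therefore admissible, and (A.19) holds. Finally

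$$R_N^{-1}=(I+2^iR_N^{-1})(2^iI+R_N)^{-1},$$

where the first factor has norm at most 2. Hence $|R_N^{-1}S_N|^2\le Cx^2/\lambda_N$, which is (4.3). □

### A.5. Proof of Theorem 4.2.

By (A.6) and Dini's theorem we may assume $\lambda_{\min}(\bar R_N)\to\infty$. Let $\Phi_N$ be as in Section A.3, but without the rows of $\xi(0)$ and with no horizon $T$. Fix unit vectors $a,b$, and consider $N$ so large that $\bar R_N$ is invertible.

By linearity, $\Phi_N\bar R_N^{-1}a=A_N\xi$ for a deterministic matrix $A_N$. Put $\bar c_N=a^T\bar R_N^{-1}a$, which decreases to zero. The calculation (A.11), with expectations taken, gives in the Frobenius norm

$$\|A_N\|_F^2=\bar c_N,\qquad\|A_N-A_M\|_F^2=\bar c_M-\bar c_N\quad(M\le N).$$

Both $a^T\bar R_N^{-1}S_N$ and $a^T(\bar R_N^{-1}R_N-I)b$ have the form

$$g_N=(A_N\xi)^TB\xi-E(A_N\xi)^TB\xi .$$

In the first case $B=I$. In the second, $B\xi=\Phi_\infty b$ and $\|B\|\le\gamma$. The fourth moment of a centered Gaussian quadratic form is at most a constant times the fourth power of the Frobenius norm of its matrix. Thus, with $C$ now depending on $\gamma$,

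$$Eg_M^4\le C\bar c_M^2,\qquad E(g_N-g_M)^4\le C(\bar c_M-\bar c_N)^2 .$$

By Billingsley (1968, Theorem 12.2), the second bound, valid for all $M\le N$, implies

$$P\Big\{\sup_{N\ge M}|g_N-g_M|>\epsilon\Big\}\le C\bar c_M^2/\epsilon^4 .$$

Hence $g_N\to0$ w.p.1. This means that $\bar R_N^{-1}S_N\to0$ and $\bar R_N^{-1}R_N\to I$, and so $R_N^{-1}S_N\to0$. □

### A.6. List of Symbols Used in the Proofs.

| Symbol | Meaning |
|---|---|
| $\varepsilon(t)$ | one component of $\xi(t)$ |
| $R_N,\ \bar R_N$ | information matrix and its mean |
| $\lambda_N,\ r_N,\ \bar r_N$ | smallest eigenvalue of $R_N$; traces of $R_N$ and $\bar R_N$ |
| $S_N$ | $\sum_1^N\varphi(t)\varepsilon(t)$ |
| $W_N,\ \delta_N$ | $I+R_N$, and the error $W_N^{-1}(\xi(0)+S_N)$ |
| $w_N,\ c_N,\ f_N$ | noise weights of $a^T\delta_N$, their squared norm, and $a^T\delta_N$ |
| $\Psi_N,\ \zeta_N$ | the map $\xi\mapsto\xi-xw_N(\xi)$, and $\Psi_N^{-1}(\xi)$ |
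| $\mathcal G$ | first points of the blocks |
| $L_2,\ L_3$ | double and triple logarithm |
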